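# Learning With Guarantee at Near-Minimax Rates: Regret and Violation of Constrained Multiple-Play Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the constrained bandit model of Cai, Liu, Chen and Lui, a learner selects $m$ of $M$ arms in each of $T$ rounds and must keep their total level-1 reward above a threshold. For time-varying rewards, their bounds are $O(mM\ln(M)T^{2/3})$ on regret and $O(\sqrt{mM}\,T^{5/6})$ on violation. We give a policy with regret at most $3\sqrt{mMT}+2$ and violation $O(\sqrt{mMT}+\kappa\sqrt{MT\ln T})$, where $\kappa\le\log^*m$. The policy handles time-varying and stochastic rewards alike and needs no strictly feasible selection. Its violation bound holds even when rounds cannot compensate for one another. Lower bounds show that the regret is optimal up to a constant. So is the violation, except when $m$ is close to $\ln T$, where a factor of at most $\log^*m$ remains. If the regret must be small with probability $1-1/T$, we show that the minimax violation is $\Theta(\sqrt{MT(m+\ln(2m)\ln T)})$.

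**Index Terms**—Multi-armed bandit, multiple plays, performance guarantee, time-varying rewards, minimax rates

## 1 Introduction

Many network tasks use several uncertain resources at once while promising a minimum level of service. A secondary user needs enough free channels, a crowdsensing organizer needs enough data, and a transcoding platform needs enough available viewers. Cai et al. [1] model these tasks as a multi-armed bandit (MAB) with multi-level rewards and a guarantee threshold. They measure a policy by its *regret* and its *violation*.

For a single play per round, later work reduced both measures to $\tilde O(\sqrt{MT})$ by optimizing over an optimistic estimate of the feasible set [2], [3], [4]. These methods give each arm a confidence radius of order $\sqrt{\ln T/N}$ after $N$ samples. With $m$ plays per round, the radii add up to order $\sqrt{mMT\ln T}$, which is therefore the rate to beat. The logarithm cannot simply be dropped: Aggarwal [5] showed that $O(\sqrt T)$ regret forces $\Omega(\sqrt{T\ln T})$ violation already in one dimension.

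In this paper, we show that $m$ and $\ln T$ *add* rather than multiply. The orders compare as follows.

| Result | Regret | Violation |
|---|---|---|
| LG-V [1], time-varying rewards | $mM\ln(M)T^{2/3}$ | $\sqrt{mM}\,T^{5/6}$ |
| LG-S [1], stochastic rewards | $M\sqrt{MT\ln T}$ | $M\sqrt{MT\ln T}$ |
| [2], [3], [4], for $m=1$ | $\tilde O(\sqrt{MT})$ | $\tilde O(\sqrt{MT})$ |
| Theorem 1, both reward types | $\sqrt{mMT}$ | $\sqrt{mMT}+\kappa\sqrt{MT\ln T}$ |
| Lower bounds, Theorem 3 | $\sqrt{mMT}$ | $\sqrt{mMT}+\sqrt{MT\ln T}$ |

**Contributions.** (i) We design a policy, *Staged Learning with Guarantee* (SLG), that improves both theorems of [1]. Its violation bound is below $\sqrt{mMT\ln T}$ by a factor of order at least $\sqrt{\min\{m,\ln T\}}/\kappa$. (ii) We prove lower bounds that match in $M$, $m$ and $T$, up to $\kappa$. (iii) We determine the minimax violation under a high-probability regret requirement. It contains a factor $\sqrt{\ln m}$ that can be avoided when only the expected regret matters.

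Section 2 fixes the model, and Section 3 gives the policy and the theorems. Sections 4 and 5 describe their consequences, Section 6 reviews earlier work, and Section 7 concludes. The appendices contain the proofs.

## 2 Constrained Multi-Armed Bandit Model

Let $1\le m\le M$ and $2\le M\le T$. The level-1 rewards $u_i^t\in[0,1]$ are independent across arms $i$ and rounds $t$. For each arm they are identically distributed, with unknown mean $u_i$.

Round $t$ proceeds as follows. The environment fixes level-2 rewards $v_i^t\in[0,1]$, which may be any randomized function of the past. Without seeing them, the learner draws a set $\mathcal I_t$ of $m$ arms. Fresh level-1 rewards are then drawn. For each $i\in\mathcal I_t$, the learner observes $u_i^t$ and $v_i^t$ and earns $g_i^t=u_i^tv_i^t$. Stochastic level-2 rewards are a special case.

Let $\boldsymbol x_t$ be the indicator vector of $\mathcal I_t$. Its conditional mean is the selection vector
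$$\boldsymbol p_t\in\mathcal P=\{\boldsymbol p\in[0,1]^M:\boldsymbol 1^\top\boldsymbol p=m\}.$$
Let $N_i^t$ count the plays of arm $i$ before round $t$. Given a threshold $\rho$, we assume only that $\mathcal Q=\{\boldsymbol q\in\mathcal P:\boldsymbol u^\top\boldsymbol q\ge\rho\}$ is nonempty. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Regret

For a feasible vector $\boldsymbol q$, played by the Oracle, define
$$\mathrm{Reg}(\boldsymbol q)=\sum_{t=1}^T\boldsymbol g_t^\top(\boldsymbol q-\boldsymbol x_t),\qquad \mathrm R(T)=\max_{\boldsymbol q\in\mathcal Q}\mathbb E\,\mathrm{Reg}(\boldsymbol q).$$
For stochastic rewards, this is the regret in [1, Eq. (2)].

Read literally, [1, Eq. (1)] lets the Oracle change its vector in every round. No sublinear bound is possible under that reading. Take $M=2$, $m=1$ and $u_i^t=1$, and let $\boldsymbol v_t$ be a fresh uniformly random coordinate vector. Such an Oracle earns $T$, while every policy earns $T/2$ in expectation. We therefore use a fixed vector.

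If the $\boldsymbol v_t$ are fixed in advance, moving the maximum inside the expectation adds at most $\frac12\sqrt{mMT}$. Indeed, $\|\boldsymbol q\|_2^2\le m$ and $\mathbb E\|\sum_t(\boldsymbol g_t-\mathbb E\boldsymbol g_t)\|_2^2\le MT/4$.

### 2.2 Violation

With $[z]^+=\max\{z,0\}$, let
$$\mathrm V(T)=\mathbb E\Big[\sum_{t=1}^T(\rho-\boldsymbol u^\top\boldsymbol p_t)\Big]^+,\qquad \mathrm V^+(T)=\mathbb E\sum_{t=1}^T[\rho-\boldsymbol u^\top\boldsymbol p_t]^+ .$$
The first is the measure of [1], and $\mathrm V\le\mathrm V^+$. Our upper bounds are for $\mathrm V^+$ and our lower bounds are for $\mathrm V$, so every result applies to both.

## 3 Policy Design

SLG rests on two ideas. First, only the *sum* of the indices over the Oracle's arms has to be optimistic. Individual indices may be too low. Their errors are controlled by independent variables, so one shared allowance covers them all.

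Second, the penalty for an estimated shortfall grows in *stages*. The penalty paid in a completed stage appears as a credit in the regret bound. This credit pays for the chance that later stages misjudge the Oracle. Recent samples then need less confidence than old ones, and SLG discounts the old ones.

### 3.1 Estimating the Level-1 Rewards

The inputs are $L\ge\ln(MT)$, $\gamma\in[0,1]$ and a *schedule*. A schedule consists of numbers $m=r_0\ge r_1\ge\dots\ge r_H=1$ and powers of two $B_1\ge\dots\ge B_H\ge1$. The number of stages is $J=B_1$, and we require $J\le3\sqrt L$. The case $H=1$ already contains both ideas.

Arms are sorted into *bands* by their play counts. Put $n_k=mT/(Mr_k)$ for $0\le k<H$, and $n_H=\infty$. In round $t$, arm $i$ is in band $0$ if $N_i^t<n_0=T/M$. It is in band $k\ge1$ if $n_{k-1}\le N_i^t<n_k$.

For $1\le k\le H$, set
$$s_k=\frac L{B_k},\qquad \Lambda_k=B_k+\ln(2r_{k-1}),\qquad b_k=\sqrt{\frac{Ts_k}{M\Lambda_k}},\qquad h_k=\frac{mT\,r_k^{1/3}}{MB_k},$$
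$$f_k(w)=b_k+(h_kw)^{1/4},\qquad D_k=\frac{6m}{\sqrt{h_k}}+\frac{2s_k}{b_k}.$$

Band $k\ge1$ groups the stages into $B_k$ *epochs* of $J/B_k$ consecutive stages. For an arm $i$ currently in band $k$, weight each of its past level-1 samples by $16^{-a}$, where $a\ge0$ is the sample's age in these epochs. Let $W_i^t$ be the total weight and $\bar u_i^t$ the weighted mean. In band $0$, let $\bar u_i^t$ be the ordinary sample mean. The index of the arm is
$$\hat u_i^t=\begin{cases}\min\{1,\ \bar u_i^t+\sqrt{2L/N_i^t}\}&\text{in band }0,\\[2pt] \min\{1,\ \bar u_i^t+2f_k(W_i^t)/W_i^t\}&\text{in band }k\ge1,\end{cases}\tag{1}$$
with $\hat u_i^t=1$ if $N_i^t=0$.

### 3.2 Selecting the Arms

The estimated shortfall, the stage quota and the multipliers are
$$\phi_t(\boldsymbol p)=\Big[\rho-\sum_{k=1}^HD_k-\hat{\boldsymbol u}_t^\top\boldsymbol p\Big]^+,\qquad \theta=m+\sum_{k=1}^H\frac{2T}{b_k},\qquad\lambda_j=\frac{e^{jL/J}}\theta\quad(0\le j\le J).$$
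Let $\Psi(\boldsymbol q,\boldsymbol p)=\sum_i(\sqrt{q_i}-\sqrt{p_i})^2/\sqrt{p_i}$. This is the Bregman divergence of $-2\sum_i\sqrt{p_i}$.

**Algorithm 1. Staged Learning with Guarantee (SLG)**

*Init:* $\boldsymbol p_0=(m/M)\boldsymbol 1$, $\hat{\boldsymbol c}_0=\boldsymbol 0$, $j=1$, and $\Phi_1=\dots=\Phi_J=0$.

For $t=1,\dots,T$:

1. Compute $\hat{\boldsymbol u}_t$ by (1).
2. Set $\boldsymbol p_t=\arg\min_{\boldsymbol p\in\mathcal P}\{\hat{\boldsymbol c}_{t-1}^\top\boldsymbol p+\lambda_j\phi_t(\boldsymbol p)+\sqrt T\,\Psi(\boldsymbol p,\boldsymbol p_{t-1})\}$.
3. Draw $\mathcal I_t$ from $\boldsymbol p_t$ by dependent rounding, and observe the rewards.
4. Set $\hat c_i^t=x_i^t(1-g_i^t)/(p_i^t+\gamma)$ for every $i$.
5. Add $\phi_t(\boldsymbol p_t)$ to $\Phi_j$. If $j<J$ and $\Phi_j\ge\theta$, increase $j$ by one.

Step 2 is a convex program in $M$ variables. Its solution has positive coordinates, because $-\sqrt p$ has slope $-\infty$ at zero and the other terms are Lipschitz. Step 3 uses the following known result.

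**Lemma 1 ([6]).** *Given $\boldsymbol p\in\mathcal P$, dependent rounding returns $\boldsymbol x\in\{0,1\}^M$ such that $\boldsymbol 1^\top\boldsymbol x=m$, $\mathbb E\boldsymbol x=\boldsymbol p$, and $\mathbb E\prod_{i\in S}x_i\le\prod_{i\in S}p_i$ for every set $S$ of arms.*

### 3.3 Regret and Violation Analysis

Let $\log^*m$ be the least positive number of applications of $\log_2$ that takes $m$ to a value at most $1$. Put $\kappa=1$ if $m\ln(2m)\le\ln T$, and $\kappa=\log^*m$ otherwise.

**Theorem 1.** *Let $L=\ln(MT)$ and $\gamma=0$, and use the schedule in Appendix C, which depends only on $m$ and $L$. Then SLG satisfies*
$$\mathrm R(T)\le3\sqrt{mMT}+2,\qquad \mathrm V^+(T)=O\big(\sqrt{mMT}+\kappa\sqrt{MT\ln T}\big).$$

With a single stage, SLG also controls the tail of the regret.

**Theorem 2.** *Let $\delta\in(0,1)$, $L=\ln(MT/\delta)$, $\gamma=\min\{1,\sqrt{L/(MT)}\}$ and $H=B_1=1$. For each $\boldsymbol q\in\mathcal Q$, with probability at least $1-\delta$,*
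$$\mathrm{Reg}(\boldsymbol q)\le3\sqrt{mMT}+4\sqrt{LMT}.$$
*Moreover, $\mathrm V^+(T)=O\big(\sqrt{MT(m+L\ln(2m))}\big)$.*

The lower bounds apply to all policies, which may know $M,m,T$ and $\rho$.

**Theorem 3.** *Let $3m\le M\le T$, and fix a policy.*

*(a) On some instance, both $\mathrm R(T)$ and $\mathrm V(T)$ are at least $\sqrt{mMT}/32$.*

*(b) Suppose $\mathrm R(T)\le R$ on all instances, where $\Gamma=\ln(T/(16R))$ lies in $(0,T/M]$. Then $\mathrm V(T)\ge\sqrt{MT\Gamma}/8$ on some instance.*

*(c) Let $m\ge2$, $K=\lceil\log_2m\rceil$ and $\tau=\lfloor T/K\rfloor$. Let $\delta\le(4K)^{-4}$ satisfy $M\ln(1/\delta)\le\tau$. Suppose $\Pr(\mathrm{Reg}(\boldsymbol q)>\tau/(48m^2))\le\delta$ for all instances and all $\boldsymbol q\in\mathcal Q$. Then $\mathrm V(T)\ge\sqrt{MTK\ln(1/\delta)}/96$ on some instance.*

**Remark.** Parts (a) and (b) use constant level-2 rewards, so they also hold in the stochastic model. Part (c) uses time-varying rewards that are fixed in advance.

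## 4 Applications

The model of Section 2 covers the channel selection, crowdsensing and transcoding problems of [1]. This includes their rules in which a level-2 reward reacts to earlier level-1 outcomes. SLG need not be told whether the rewards are stochastic or time-varying.

Suppose the average shortfall per round must be at most $\varepsilon m$. The bound for LG-V certifies this at a horizon of order $(M/m)^3\varepsilon^{-6}$. When many arms are selected, so that $m\ge\kappa^2\ln T$, Theorem 1 certifies it at a horizon of order $(M/m)\varepsilon^{-2}$. This compares worst-case guarantees; we report no simulations.

## 5 Discussions

### 5.1 Regret and Violation Tradeoff

Allowing much larger regret does little to reduce the violation. Requiring the regret to be small with high probability does change the rate.

**Corollary 1.** *Let $3m\le M\le T^{3/4}$, and let $T$ exceed an absolute constant.*

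*(i) Among policies with $\mathrm R(T)\le mT^{0.9}$ on all instances, the least worst-case violation is*
$$\Omega\big(\sqrt{MT(m+\ln T)}\big)\quad\text{and}\quad O\big(\sqrt{MT(m+\kappa^2\ln T)}\big).$$

*(ii) Among policies with $\Pr(\mathrm{Reg}(\boldsymbol q)>mT^{0.9})\le1/T$ for all instances and all $\boldsymbol q\in\mathcal Q$, it is*
$$\Theta\big(\sqrt{MT(m+\ln(2m)\ln T)}\big).$$

### 5.2 Impact of the Number of Selected Arms

If $m\ln(2m)\le\ln T$, the rate in (i) is $\Theta(\sqrt{MT\ln T})$, with no dependence on $m$. The rate in (ii) is then larger by a factor of order $\sqrt{\ln(2m)}$. Hence, as $m$ grows in this range, no policy with the tail guarantee in (ii) can match Theorem 1.

If $m\ge(\log^*m)^2\ln T$, the rate in (i) is $\Theta(\sqrt{mMT})$. By Theorem 3(a), a policy that ignores regret altogether can do no better.

## 6 Related Work

Stochastic multiple-play bandits with a guarantee threshold are studied in [1], [7], and general linear constraints in [8]. The closest results for adversarial rewards are [2], [3], [4], of which [2] and [4] also bound the violation without cancellation. In online convex optimization, Yu et al. [9] and Aggarwal [5] obtain $O(\sqrt T)$ regret without strict feasibility. Theorem 3(b) is an $M$-armed counterpart of the lower bound in [5]. The regret bound in Theorem 3(a) is known for unconstrained bandits [10]. We include a proof because the violation bound needs instances that share one threshold.

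Several components of SLG come from earlier work. The regularizer is that of Audibert et al. [11]. The parameter $\gamma$ and its concentration argument are implicit exploration [12], [13]. A rectified penalty inside the update appears in [14], and exponentially growing multipliers appear in [15]. Discounted indices were used for changing environments in [16]. Bounding how far an index falls below its mean follows the analysis of MOSS [17]. The benefit of independent arms in unconstrained stochastic semi-bandits was shown in [18], [19].

To our knowledge, the additive violation rate, the use of stage credits to lower the confidence required of recent samples, and the $\sqrt{\ln m}$ separation in Corollary 1 are new.

## 7 Conclusion and Future Work

SLG attains optimal regret together with a violation that is optimal up to a factor of at most $\log^*m$. Under a high-probability regret requirement, the violation is determined up to a constant.

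Some questions remain. We have not removed $\log^*m$ in the range between the two cases of Section 5.2. The lower bounds take the worst case over $\rho$ and require $m\le M/3$. The constants in the violation bounds are not optimized, and the gain from several stages is asymptotic.

## Appendix A: Two Auxiliary Lemmas

Write $j(t)$ for the stage of round $t$. From now on, $\Phi_j$ denotes its final value.

**Lemma 2.** *For each $\boldsymbol q\in\mathcal P$, there is a random variable $\xi$ with $\mathbb E\xi\le0$ such that*
$$\mathrm{Reg}(\boldsymbol q)+\sum_{j=1}^J\lambda_j\Phi_j\le3\sqrt{mMT}+\gamma MT+\xi+\sum_{t=1}^T\lambda_{j(t)}\phi_t(\boldsymbol q).$$
*If $\gamma>0$, then $\Pr(\xi>3L/\gamma)\le e^{-L}$.*

*Proof.* Define $\boldsymbol p_{T+1}$ by Step 2 with $\phi_{T+1}=0$. For $1\le t\le T+1$, the optimality condition of Step 2 gives the three-point inequality
$$\hat{\boldsymbol c}_{t-1}^\top(\boldsymbol p_t-\boldsymbol q)+\lambda_{j(t)}\big(\phi_t(\boldsymbol p_t)-\phi_t(\boldsymbol q)\big)\le\sqrt T\big(\Psi(\boldsymbol q,\boldsymbol p_{t-1})-\Psi(\boldsymbol q,\boldsymbol p_t)-\Psi(\boldsymbol p_t,\boldsymbol p_{t-1})\big).$$
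Using $p-p'\le2\sqrt p(\sqrt p-\sqrt{p'})$ and maximizing a quadratic in each coordinate, we also have, for $t\le T$,
$$\hat{\boldsymbol c}_t^\top(\boldsymbol p_t-\boldsymbol p_{t+1})-\sqrt T\,\Psi(\boldsymbol p_{t+1},\boldsymbol p_t)\le\frac1{\sqrt T}\sum_i(p_i^t)^{3/2}(\hat c_i^t)^2\le\sum_i\hat c_i^t\sqrt{p_i^t/T}.$$
The last step uses $p_i^t\hat c_i^t\le1$. Sum both displays and use $\Psi(\boldsymbol q,\boldsymbol p_0)\le2\sqrt{mM}$ to get
$$\sum_t\hat{\boldsymbol c}_t^\top(\boldsymbol p_t-\boldsymbol q)+\sum_j\lambda_j\Phi_j-\sum_t\lambda_{j(t)}\phi_t(\boldsymbol q)\le2\sqrt{mMT}+\sum_{t,i}\hat c_i^t\sqrt{p_i^t/T}.$$

Put $\boldsymbol c_t=\boldsymbol 1-\boldsymbol g_t$. Then $\mathrm{Reg}(\boldsymbol q)=\sum_t\boldsymbol c_t^\top(\boldsymbol x_t-\boldsymbol q)$ and $\boldsymbol c_t^\top\boldsymbol x_t=\hat{\boldsymbol c}_t^\top(\boldsymbol p_t+\gamma\boldsymbol 1)$. Define
$$\alpha_i^t=q_i+\gamma+\sqrt{p_i^t/T}\in[0,3],\qquad \xi=\sum_t(\hat{\boldsymbol c}_t-\boldsymbol c_t)^\top\boldsymbol\alpha_t.$$
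The claimed inequality follows because $\boldsymbol c_t^\top(\boldsymbol\alpha_t-\boldsymbol q)\le\gamma M+\sqrt{mM/T}$.

Let $\mathbb E_t$ condition on the past and on $\boldsymbol c_t$. This does not change the law of the rounding in round $t$. Thus $\mathbb E_t\hat c_i^t\le c_i^t$, and $\mathbb E\xi\le0$.

For the tail, put $y_i=\gamma\alpha_i^tc_i^t/(3p_i^t)$. Then $\gamma\alpha_i^t\hat c_i^t/3\le x_i^ty_i/(1+y_i)\le\ln(1+x_i^ty_i)$. Expanding the product and applying Lemma 1 gives
$$\mathbb E_t e^{\gamma\hat{\boldsymbol c}_t^\top\boldsymbol\alpha_t/3}\le\mathbb E_t\prod_i(1+x_i^ty_i)\le\prod_i(1+p_i^ty_i)\le e^{\gamma\boldsymbol c_t^\top\boldsymbol\alpha_t/3}.$$
Hence $\mathbb Ee^{\gamma\xi/3}\le1$, and Markov's inequality completes the proof. ∎

**Lemma 3.** *Let $S(n)$ be the partial sums of i.i.d. centered variables lying in an interval of length one. For $b,h>0$, put*
$$d=\sup_{n\ge1}\frac{[S(n)-b-(hn)^{1/4}]^+}{n},\qquad Z=\sup_{n\ge1}\frac{[S(n)-n/\sqrt h]^+}{(hn)^{1/4}}.$$
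*Then $\ln\mathbb Ee^{bd}\le3b/\sqrt h$ and $\mathbb EZ^2\le4$.*

*Proof.* By Hoeffding's lemma, $e^{\beta S(n)-n\beta^2/8}$ is a supermartingale for each $\beta$. Ville's inequality gives, for $y,z>0$,
$$\Pr(d>y)\le e^{-8by},\qquad\Pr\Big(\max_{n\le2N}S(n)\ge z\Big)\le e^{-z^2/N}.$$
Integrating these bounds yields
$$\mathbb Ee^{2bd}\le\frac43,\qquad \mathbb E\Big(\big[\max_{n\le2N}S(n)-z\big]^+\Big)^2\le Ne^{-z^2/N}.$$
Split each supremum into blocks $N\le n<2N$, with $N=1,2,4,\dots$. This gives
$$\mathbb Ed^2\le\frac1h\sum_N\frac hNe^{-\sqrt{h/N}},\qquad\mathbb EZ^2\le\sum_N\sqrt{\frac Nh}\,e^{-N/h}.$$

If $\varphi\ge0$ is decreasing and $y$ ranges over a geometric sequence of ratio two, then $\sum_yy\varphi(y)\le2\int_0^\infty\varphi$. Taking $\varphi(y)=e^{-\sqrt y}$ gives $\mathbb Ed^2\le4/h$. Taking $\varphi(y)=y^{-1/2}e^{-y}$ gives $\mathbb EZ^2\le2\sqrt\pi\le4$.

Finally, $e^z\le1+ze^z$ and Cauchy–Schwarz give
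$$\mathbb Ee^{bd}\le1+b\sqrt{\mathbb Ed^2\,\mathbb Ee^{2bd}}\le1+3b/\sqrt h.\qquad∎$$

## Appendix B: Analysis of a General Schedule

The parameters were chosen so that
$$A_k:=\sqrt{\frac{MTL\Lambda_k}{B_k}}=b_kM\Lambda_k=\frac{Ts_k}{b_k},\qquad C_k:=\frac{\sqrt{mMTB_k}}{r_k^{1/6}}=\frac{mT}{\sqrt{h_k}}.\tag{2}$$
Note that $A_k\ge\sqrt{MTL}$.

**Proposition 1.** *For every schedule, SLG satisfies*
$$\mathrm R(T)\le3\sqrt{mMT}+\gamma MT+2,\qquad \mathrm V^+(T)=O\Big(\sum_{k=1}^H(A_k+C_k)\Big).$$

We first set up notation and prove two lemmas.

Let $\mathcal E$ be the event that, for every arm $i$ and every $1\le n\le N_i^{T+1}$, the mean of its first $n$ samples is within $\sqrt{2L/n}$ of $u_i$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le2MTe^{-4L}\le2e^{-3L}$.

When treating one band $k\ge1$, we drop the subscript $k$ and generate the samples as follows. For each arm $i$ and epoch $l\in\{1,\dots,B\}$, take an independent i.i.d. sequence $X_{i,l,1},X_{i,l,2},\dots$ from the level-1 distribution of arm $i$. The $n$th play of arm $i$ in epoch $l$ returns $X_{i,l,n}$. Outcomes of unplayed arms are drawn separately.

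This construction preserves the law of the process, so we may use it for each band in turn when taking expectations. The sequences of epoch $l$ are independent of the event that epoch $l$ is reached. Put $S_{i,l}(n)=\sum_{\nu\le n}(u_i-X_{i,l,\nu})$.

Consider an arm $i$ in this band during a round of epoch $l$. Write $W=W_i^t$, and let $N_a$ be its number of samples of age $a$. Then
$$W=\sum_{a=0}^{l-1}16^{-a}N_a,\qquad N_a^{1/4}\le2^aW^{1/4},\qquad W(u_i-\bar u_i^t)=\sum_{a=0}^{l-1}16^{-a}S_{i,l-a}(N_a).\tag{3}$$

**Lemma 4 (the Oracle's penalty).** *For $\boldsymbol q\in\mathcal Q$,*
$$\mathbb E\sum_t\lambda_{j(t)}\phi_t(\boldsymbol q)\le2+\mathbb E\sum_{j=1}^{J-1}\lambda_j\Phi_j.$$
*If $H=J=1$, then with probability at least $1-3e^{-L}$ we have $\phi_t(\boldsymbol q)=0$ for all $t$.*

*Proof.* On $\mathcal E$, every index in band $0$ is at least its mean. Also $\boldsymbol u^\top\boldsymbol q\ge\rho$ and $\phi_t\le m$. Therefore
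$$\phi_t(\boldsymbol q)\le m\mathbb 1(\mathcal E^c)+\sum_{k=1}^H\psi_{k,t},\qquad\psi_{k,t}=\Big[\sum_{i\text{ in band }k}q_i(u_i-\hat u_i^t)-D_k\Big]^+.\tag{4}$$

Fix a band. For $a\ge0$, define
$$d_{i,l,a}=\sup_{n\ge1}\frac{[S_{i,l}(n)-4^af(n)]^+}n,\qquad Y_{l,a}=\sum_{i=1}^Mq_id_{i,l,a}-2^{-a-1}D.$$
In epoch $l$, (3) and $f(N_a)\le2^af(W)$ give
$$W(u_i-\bar u_i^t)\le\sum_{a<l}16^{-a}\big(4^af(N_a)+N_ad_{i,l-a,a}\big)\le2f(W)+W\sum_{a<l}d_{i,l-a,a}.$$
Thus $u_i-\hat u_i^t\le\sum_{a<l}d_{i,l-a,a}$, and this also holds when the index is capped at $1$. It follows that
$$\psi_{k,t}\le\sum_{a<l}[Y_{l-a,a}]^+.\tag{5}$$

Apply Lemma 3 with parameters $4^ab$ and $256^ah$. Since $q_i\in[0,1]$, Jensen's inequality gives
$$\ln\mathbb Ee^{4^abq_id_{i,l,a}}\le q_i\ln\mathbb Ee^{4^abd_{i,l,a}}\le\frac{3q_i\,4^{-a}b}{\sqrt h}.$$
These variables are independent across arms. Moreover, $4^ab\cdot2^{-a-1}D=2^a(3mb/\sqrt h+s)$. Hence
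$$\mathbb Ee^{4^abY_{l,a}}\le e^{-2^as}\le e^{-(a+1)s},\qquad\mathbb E[Y_{l,a}]^+\le\frac{e^{-(a+1)s}}{4^ab},\tag{6}$$
where the second bound uses $[z]^+\le e^{\beta z}/\beta$.

An epoch has at most $T$ rounds, and the multiplier in epoch $l+a$ is at most $e^{(l+a)s}/\theta$. Epoch $l+a$ is reached only if epoch $l$ is, and the latter event is independent of $Y_{l,a}$. So (5) and (6) give
$$\mathbb E\sum_t\lambda_{j(t)}\psi_{k,t}\le T\sum_{l=1}^B\Pr(\text{epoch }l\text{ is reached})\sum_{a\ge0}\frac{e^{(l-1)s}}{4^ab\,\theta}\le\frac{2T}b\sum_{j=1}^J\pi_j\lambda_{j-1}.$$
Here $\pi_j$ is the probability of reaching stage $j$. We used that $e^{(l-1)s}/\theta=\lambda_{j-1}$ when $j$ is the first stage of epoch $l$.

Summing over the bands gives at most $\theta\sum_j\pi_j\lambda_{j-1}$. The term $j=1$ equals $1$. Reaching stage $j\ge2$ implies $\Phi_{j-1}\ge\theta$, so the other terms total at most $\mathbb E\sum_{j=1}^{J-1}\lambda_j\Phi_j$. The first term in (4) contributes at most $2e^{-3L}\lambda_JmT\le1$. This proves the first claim.

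If $H=J=1$, then (4) and (5) show that every $\phi_t(\boldsymbol q)$ vanishes on $\mathcal E\cap\{Y_{1,0}\le0\}$. By (6), $\Pr(Y_{1,0}>0)\le e^{-L}$. ∎

**Lemma 5 (overestimation).** *We have*
$$\mathbb E\sum_{t,i}p_i^t[\hat u_i^t-u_i]^+=O\Big(\sum_{k=1}^H(A_k+C_k)\Big).$$

*Proof.* The indices are determined by the past. We may therefore replace $p_i^t$ by $x_i^t$ and sum over actual plays.

On $\mathcal E$, plays in band $0$ contribute at most
$$M\Big(1+\sum_{1\le n<T/M}2\sqrt{2L/n}\Big)=O(\sqrt{MTL}).$$
Their expected contribution on $\mathcal E^c$ is at most $2mTe^{-3L}\le1$.

Fix a band $k\ge1$. It receives at most $2mT/r_k$ plays. For $k<H$, this holds because each arm contributes at most $\lceil n_k\rceil\le2n_k$ plays. For $k=H$, it holds because $r_H=1$.

Set aside each arm's first play in this band in each epoch. These plays cost at most $MB\le3\sqrt{MTL}$. Let $\nu_{i,l}$ count the remaining plays of arm $i$ in this band in epoch $l$. At the $n$th of them, $W\ge n$.

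Let $Z_{i,l}$ be the variable $Z$ of Lemma 3 for the walk $-S_{i,l}$. Put $\bar Z_{i,l}=2+\sum_{a<l}8^{-a}Z_{i,l-a}$. Minkowski's inequality gives $\mathbb E\bar Z_{i,l}^2\le25$. By (1) and (3),
$$[\hat u_i^t-u_i]^+\le\frac1{\sqrt h}+\frac{\bar Z_{i,l}\,h^{1/4}}{W^{3/4}}+\frac{2b}W.\tag{7}$$
We sum the three terms over the remaining plays.

The first term contributes at most $mT/\sqrt h=C_k$.

By Hölder's inequality, the second contributes at most
$$4h^{1/4}\sum_{i,l}\bar Z_{i,l}\,\nu_{i,l}^{1/4}\le4\Big(\frac{2hmT}{r_k}\Big)^{1/4}\Big(\sum_{i,l}\bar Z_{i,l}^{4/3}\Big)^{3/4}.$$
By Jensen's inequality, its expectation is at most $20(2hmT/r_k)^{1/4}(MB)^{3/4}\le24C_k$.

For the third term, consider $16^lW$, where $l$ is the current epoch. This quantity is unchanged when an epoch ends. Each play of the arm after its first multiplies it by $1+1/W$. It always lies between $N_i^t$ and $16^BN_i^t$.

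Since $1/W\le2\ln(1+1/W)$ for $W\ge1$, we can telescope from the time the arm's count reaches $n_{k-1}$. For arm $i$, this gives
$$\sum\frac1W\le2B\ln16+2\ln\Big(1+\frac{N_i^{T+1}}{n_{k-1}}\Big).$$
The average of $N_i^{T+1}/n_{k-1}$ over the arms is $r_{k-1}$. By concavity, the sum of these bounds over the arms is at most $6M\Lambda_k$. The third term therefore contributes at most $12bM\Lambda_k=12A_k$. ∎

*Proof of Proposition 1.* Lemmas 2 and 4 give, for every $\boldsymbol q\in\mathcal Q$,
$$\mathbb E\,\mathrm{Reg}(\boldsymbol q)+\lambda_J\mathbb E\Phi_J\le3\sqrt{mMT}+\gamma MT+2.$$
This proves the regret bound. Since $\mathrm{Reg}(\boldsymbol q)\ge-mT$ and $\lambda_J\ge MT/\theta$, it also gives $\mathbb E\Phi_J\le6\theta$. For $j<J$, Step 5 ensures $\Phi_j\le\theta+m\le2\theta$.

The condition $J\le3\sqrt L$ implies $J\le9s_k$ for every $k$, and $Jm\le3\sqrt{MTL}$. By (2),
$$\mathbb E\sum_t\phi_t(\boldsymbol p_t)\le6J\theta=O\Big(\sum_kA_k\Big).$$
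Finally,
$$[\rho-\boldsymbol u^\top\boldsymbol p_t]^+\le\phi_t(\boldsymbol p_t)+\sum_kD_k+\sum_ip_i^t[\hat u_i^t-u_i]^+.$$
Sum over $t$, and use $TD_k=6C_k+2A_k$ and Lemma 5. ∎

## Appendix C: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The regret bound is Proposition 1 with $\gamma=0$. For the violation, note that $\ln T\le L\le2\ln T$. Choose the schedule from the first case that applies.

*Case 1: $m\ln(2m)\le L$.* Take $H=1$, and let $B_1$ be the largest power of two not exceeding $\log_2(2m)$. Then $B_1^2\le mB_1\le L/\ln2$, so the schedule is valid. Also $\Lambda_1=O(B_1)$. Hence $A_1+C_1=O(\sqrt{MTL})$.

*Case 2: $m>L^2$.* Take $H=B_1=1$. Then $L\Lambda_1\le\sqrt m\,(1+\ln(2m))=O(m)$. Hence $A_1+C_1=O(\sqrt{mMT})$.

*Case 3: all other $m$.* Start from $r_0=m$. While $r_{k-1}>2^{16}$, let $B_k$ be the largest power of two not exceeding $\log_2r_{k-1}$, and put $r_k=B_k^4$. At the first $k$ with $r_{k-1}\le2^{16}$, put $H=k$ and $B_H=r_H=1$.

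Since $(\log_2r)^4<r$ for $r>2^{16}$, the $r_k$ decrease, and the $B_k$ are distinct decreasing powers of two. Also $J\le\max\{1,2\log_2L\}\le3\sqrt L$, so the schedule is valid. The relation $B_{k+1}\le4\log_2B_k$ gives $H=O(\log^*m)$.

In every band, $\Lambda_k\le13B_k$ and $r_k=B_k^4$. Therefore
$$\sum_kA_k=O\big(\sqrt{MTL}\,\log^*m\big),\qquad\sum_kC_k=\sqrt{mMT}\sum_kB_k^{-1/6}=O(\sqrt{mMT}).$$
Case 1 applies whenever $m\ln(2m)\le\ln T$, so Proposition 1 gives the stated bound in all cases. ∎

*Proof of Theorem 2.* The violation bound is Proposition 1 with $\Lambda_1=1+\ln(2m)$. If $L>MT$, the regret bound is trivial. Otherwise, by Lemmas 2 and 4, with probability at least $1-4e^{-L}\ge1-\delta$ we have $\xi\le3L/\gamma$ and $\phi_t(\boldsymbol q)=0$ for all $t$. On this event,
$$\mathrm{Reg}(\boldsymbol q)\le3\sqrt{mMT}+\gamma MT+3L/\gamma=3\sqrt{mMT}+4\sqrt{LMT}.\qquad∎$$

## Appendix D: Proofs of Theorem 3 and Corollary 1

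Write $N_i=N_i^{T+1}$, and let $\mathrm{kl}$ be the relative entropy between Bernoulli laws. Throughout, we use $\mathrm V(T)\ge\mathbb E\sum_t(\rho-\boldsymbol u^\top\boldsymbol x_t)$ and $M-m\ge2M/3$.

*Proof of Theorem 3(a).* Let $\epsilon=\frac18\sqrt{M/(mT)}$, $\rho=m(\frac12+\epsilon)$ and $v_i^t=1$. Under $\Pr_S$, level-1 rewards are Bernoulli, with mean $\frac12+\epsilon$ on the set $S$ and mean $\frac12$ elsewhere. Sets of size $m$ give feasible instances. Sets of size $m-1$ serve only as reference laws.

Let $|S|=m-1$ and $i\notin S$. Since $\mathrm{kl}(\frac12,\frac12+\epsilon)\le4\epsilon^2$, the chain rule and Pinsker's inequality give
$$\mathbb E_{S\cup\{i\}}N_i\le\mathbb E_SN_i+T\sqrt{2\epsilon^2\,\mathbb E_SN_i}.$$
The average of $\mathbb E_SN_i$ over $i\notin S$ is at most $3mT/(2M)\le T/2$. The average of the right side is thus at most $T/2+T\sqrt{3/64}\le3T/4$.

Averaging also over $S$, we find an $m$-set $S'$ with $\sum_{i\in S'}\mathbb E_{S'}N_i\le3mT/4$. On that instance, regret and violation are both at least $\epsilon mT/4=\sqrt{mMT}/32$. ∎

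*Proof of Theorem 3(b).* Let $\Delta=\frac12\sqrt{M\Gamma/T}\le\frac12$ and $\rho=m-\frac12$. The base instance $\Pr_0$ has:

- $m-1$ arms with $u_i^t=v_i^t=1$;
- one arm with $u_i^t=\frac12$ and $v_i^t=0$;
- $M-m$ *risky* arms with Bernoulli$(\frac12-\Delta)$ level-1 rewards and $v_i^t=1$.

The first $m$ arms form a feasible set. If $Y$ is the total number of risky plays, then $\mathrm V(T)\ge\Delta\mathbb E_0Y$. It suffices to show that $\mathbb E_0Y\ge T/4$.

Suppose not. Then $\Pr_0(Y\le T/2)\ge\frac12$, and some risky arm $i$ has $\mathbb E_0N_i\le3T/(8M)$. Let $\Pr_i$ be the instance in which its mean is raised to $\frac12$.

In that instance, the first $m-1$ arms together with arm $i$ are feasible and have mean reward $m-\frac12$. No set earns more, and the set without risky arms earns $m-1$. The expected number of rounds without a risky play is therefore at most $2R$. Hence $\Pr_i(Y\le T/2)\le4R/T$.

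Now use data processing, the bound $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$, and the chain rule:
$$\frac\Gamma2=\frac12\ln\frac T{4R}-\ln2\le\mathrm{KL}(\Pr\nolimits_0\Vert\Pr\nolimits_i)\le4\Delta^2\,\mathbb E_0N_i\le\frac{3\Gamma}8.$$
This is a contradiction. ∎

*Proof of Theorem 3(c).* We build an instance with one attractive arm that causes a shortfall. In each of $K$ phases, the policy cannot rule out that some other arms make up for it.

*The base instance.* Divide the first $K\tau$ rounds into $K$ phases of length $\tau$. For $1\le j\le K$, put
$$k_j=2^{j-1}\le m-1,\qquad w_j=\frac{k_j}{48m^2},\qquad\Delta=\sqrt{\frac{(M-m)\ln(1/\delta)}{192\,\tau}}\le\frac14.$$
Let $\rho=m/2$. Under $\Pr_0$, the arms in phase $j$ are as follows:

- arm $1$ has $u_1^t=\frac12-\Delta$ and $v_1^t=1$;
- arms $2,\dots,m$ have $u_i^t=\frac12$ and $v_i^t=2w_j$;
- the remaining *pool* arms have Bernoulli$(\frac12)$ level-1 rewards and $v_i^t=0$.

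All level-2 rewards are zero after phase $K$. Any $m$ arms other than arm $1$ are feasible, and $\mathrm V(T)=\Delta\mathbb E_0N_1$.

Let $Y_j$ count the pool plays in phase $j$, and let $Z_j$ count the rounds of phase $j$ that omit arm $1$. Call the phase *bad* if $Y_j>3k_j\tau$ or $Z_j>\tau/2$.

*The alternatives.* Fix $j$ and a set $S$ of $k_j$ pool arms. The instance $\Pr_{j,S}$ raises the means on $S$ by $\epsilon=\Delta/k_j$, and sets all level-2 rewards to zero after phase $j$. Let $\boldsymbol q$ select arm $1$, the set $S$, and $m-1-k_j$ of the arms $2,\dots,m$. This vector is feasible under $\Pr_{j,S}$, and
$$\mathrm{Reg}(\boldsymbol q)=\sum_{l\le j}\Big(\big(\tfrac12-\Delta-w_l\big)Z_l+w_l(Y_l-k_j\tau)\Big)\ge\frac{Z_j}8+w_jY_j-2w_jk_j\tau.$$
We have $1/(48m^2)\le w_jk_j\le1/48$. A bad phase $j$ therefore makes this regret exceed $\tau/(48m^2)$. By assumption,
$$\Pr\nolimits_{j,S}(\text{phase }j\text{ is bad})\le\delta.\tag{8}$$

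*Change of measure.* Let $F_j$ be the event that phase $j$ is the first bad phase. On $F_j$, let $\sigma$ be the round whose selection first makes it bad. Otherwise let $\sigma=j\tau$. Let $\mathcal G_t$ be generated by the selections up to round $t$ and the observations before round $t$. Then $\sigma$ is a stopping time and $F_j\in\mathcal G_\sigma$.

Let $N_S^t$ count the plays of arms in $S$ before round $t$. On $F_j$, at most $3\tau\sum_{l\le j}k_l\le6k_j\tau$ pool plays precede round $\sigma$. By Markov's inequality, at least half of the $k_j$-subsets $S$ of the pool then satisfy
$$N_S^\sigma\le n:=\frac{12k_j^2\tau}{M-m}.$$
Consequently, some fixed $S$ has $\Pr_0(F_j)\le2\Pr_0(F)$, where $F=F_j\cap\{N_S^\sigma\le n\}$.

For $t\le j\tau$, let $\mathcal L_t$ be the likelihood ratio of $\Pr_0$ to $\Pr_{j,S}$ on $\mathcal G_t$. Under $\Pr_{j,S}$, the ratio for one sample from $S$ has second moment $\chi=(1-4\epsilon^2)^{-1}\le e^{8\epsilon^2}$. Hence $\mathcal L_t^2\chi^{-N_S^t}$ is a martingale with mean one. Our choice of $\Delta$ gives $\chi^n\le\delta^{-1/2}$. Cauchy–Schwarz, optional stopping and (8) now yield
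$$\Pr\nolimits_0(F)=\mathbb E_{j,S}[\mathcal L_\sigma\mathbb 1(F)]\le\sqrt{\chi^n\Pr\nolimits_{j,S}(F)}\le\delta^{1/4}.$$

Thus $\Pr_0(F_j)\le2\delta^{1/4}\le1/(2K)$ for every $j$. With probability at least $\frac12$, no phase is bad, and then $N_1\ge K\tau/2$. Since $K\tau\ge T/2$,
$$\mathrm V(T)\ge\frac{\Delta K\tau}4\ge\frac1{96}\sqrt{MTK\ln(1/\delta)}.\qquad∎$$

*Proof of Corollary 1.* Since $\sqrt{MT}\le T^{7/8}$, the policies of Theorem 1 and of Theorem 2 with $\delta=1/T$ meet the respective regret requirements for large $T$. This gives both upper bounds.

For the lower bound in (i), use Theorem 3(a) if $m\ge\ln T$. Otherwise use Theorem 3(b) with $R=mT^{0.9}$, for which $\Gamma=\Theta(\ln T)$.

For (ii), Theorem 3(a) supplies the term $\sqrt{mMT}$. If $m>\ln^2T$, then $\ln(2m)\ln T=O(m)$, and nothing more is needed. If $2\le m\le\ln^2T$, the hypotheses of Theorem 3(c) hold with $\delta=1/T$ for large $T$, and it supplies the other term. If $m=1$, the tail requirement implies $\mathrm R(T)\le T^{0.9}+1$, and Theorem 3(b) applies. ∎
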